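# Linear Classifiers Control Certified Robustness Under Every Convex Support Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a prediction by bounding how well an arbitrary classifier can distinguish the noise from its translate. For noise with bounded support, such bounds have been computed one shape at a time, and the cube loses a factor of order $\sqrt d$ against the Gaussian. We prove a single inequality for all log-concave measures on $\mathbb R^d$: the smallest exponential loss of any classifier at the shift $tz$ is at least $(1-t^2)^{d/2}$ times the smallest loss of a linear classifier at the shift $z$. Equality is attained for every $d$ and every $t\in[0,1)$. It follows that every log-concave measure with identity covariance satisfies $TV(\mu,z+\mu)\le\sqrt d\,\|z\|_2$, with the best possible constant. We obtain a closed-form certificate that needs only the covariance of the noise and is worst-case optimal up to a factor $\sqrt{1+1/d}$. We also determine the order of the largest projection of an isotropic convex body in every codimension.

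## 1. Introduction

Small changes to an input can change the output of a neural network (Szegedy et al., 2013). Randomized smoothing gives a provable defense by taking a majority vote over noisy copies of the input (Lecuyer et al., 2019; Cohen et al., 2019). Its certificate holds for every base classifier, so its strength depends on how much the noise overlaps with its translates.

Kou, Zheng and Wang (2022) study this overlap for noise with bounded support. They compute total variation radii for the ball and the cube, and observe certified radii about $\sqrt d$ times smaller than Gaussian ones. Their work leads to two questions.

First, how large can this loss be for other supports, or for truncated versions of other measures? At equal covariance, elementary convexity limits it only to order $d$.

Second, they point out that hardness results range over all measurable classifiers, and leave open the order of difficulty for common ones. How much can the extra classifiers matter?

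We answer the first question for all log-concave measures, and the second for all such measures and every family of classifiers that contains the halfspaces. Both answers are of order $\sqrt d$. Our contributions are the following.

- We prove a sharp inequality that bounds the performance of arbitrary classifiers by that of linear ones, at shifts of every size (Theorem 4.1).
- We find the optimal total variation bound in terms of covariance. Among uniform measures the simplex is extremal in odd dimensions, and no convex support is more than $\sqrt3$ times as sensitive as the cube (Theorem 4.2).
- We show that arbitrary classifiers detect a shift at most $\sqrt{12d+1}$ times better than halfspaces (Theorem 4.3), and give a nearly optimal universal certificate (Theorem 4.4).
- We prove that every codimension-$k$ projection of a convex body with identity covariance has relative volume at most $(C\sqrt{d/k})^k$. This is optimal up to $C$ (Theorem 4.5).

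## 2. Related Works

**Smoothing with Bounded Support.** Lee et al. (2019), Yang et al. (2020) and Kou et al. (2022) derive certificates for particular uniform measures. Blum et al. (2020) and Kumar et al. (2020) bound from above the radius that smoothing can certify. We bound it from below, simultaneously for all log-concave noise.

**Translates of Log-concave Measures.** A log-concave density on the line with variance one is at most one (Fradelizi, 1999). This is the case $d=1$ of Theorem 4.2(a). In higher dimension, Eskenazis et al. (2026) prove $\int\|\nabla f\|_2\le Cd$ for isotropic log-concave densities. This gives order $\sqrt d$ in an average direction. An adversary chooses the direction, and there the best published bound we know has order $d$. Colbrook and Stepaniants (2026) and Brazitikos (2026) construct a more regular measure inside a given support, whereas our bounds concern the given measure itself.

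**Logarithmic Brunn–Minkowski Theory.** OpenAI (2026) proved the symmetric logarithmic Brunn–Minkowski inequality through a tensor estimate in moment coordinates. Liu, Sun and Xiong (2026) extended it to centered bodies by minimizing a partition function over linear tilts. These are the closest earlier works, and our analytic input, Lemma B.1, is an entropy form of their result. We claim no novelty for that lemma and include its proof for completeness. Our contribution is Theorem 4.1 and its consequences.

## 3. Problem Setting

Throughout, $\mu$ has density $f=e^{-V}$ on $\mathbb R^d$, where $V$ is convex, lower semicontinuous and may take the value $+\infty$. Examples are the uniform measure $\mathcal U(K)$ on any convex body $K$, and Gaussian or Laplace measures truncated to $K$. Let $X,X'\sim\mu$ be independent with covariance $\Sigma$, and put $\|z\|_\mu=(z^\top\Sigma^{-1}z)^{1/2}$.

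**Definition 1** (smoothed classifier). *For measurable $h:\mathbb R^d\to\{\pm1\}$, let $p(x)=\mathbb P[h(x+X)=+1]$. The smoothed classifier outputs $+1$ at $x$ when $p(x)>1/2$.*

Write $TV(z)=\sup_A|\mu(A)-(z+\mu)(A)|$, and let $TV_{\rm lin}(z)$ be the same supremum over halfspaces. Then $|p(x+z)-p(x)|\le TV(z)$ for every $h$.

**Definition 2** (detection losses). *Let $L_{\rm all}(z)$ be the infimum of*
$$\tfrac12\,\mathbb E e^{\phi(X)}+\tfrac12\,\mathbb E e^{-\phi(X+z)}$$
*over measurable scores $\phi$, and let $L_{\rm lin}(z)$ be the infimum over affine scores.*

Optimizing pointwise in the first case, and over the intercept in the second, gives
$$L_{\rm all}(z)=\int\sqrt{f(x)f(x-z)}\,dx,\qquad L_{\rm lin}(z)^2=\inf_\theta\mathbb E e^{\langle\theta,X-X'-z\rangle}.$$
A large loss means that the shift is hard to detect. For $\mu=\mathcal U(K)$,
$$L_{\rm all}(z)=1-TV(z)=\frac{\mathrm{Vol}(K\cap(z+K))}{\mathrm{Vol}(K)}.$$

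## 4. Certification Procedures

### 4.1. Relaxation Using Linear Classifiers

Clearly $L_{\rm all}\le L_{\rm lin}$. Our main theorem reverses this inequality after shortening the shift.

**Theorem 4.1.** *For every log-concave $\mu$ on $\mathbb R^d$, every $z\in\mathbb R^d$ and every $t\in[0,1)$,*
$$L_{\rm all}(tz)\ \ge\ (1-t^2)^{d/2}\,L_{\rm lin}(z),\tag{1}$$
$$1-TV(tz)\ \ge\ (1-t^2)^{d}\,L_{\rm lin}(z)^2.\tag{2}$$
*For every $d$ and $t$, equality holds in (1) for a product of exponential measures and a suitable $z$.*

For $\mathcal U(K)$ and $z\in K-K$, convexity alone gives an overlap of at least $(1-t)^d$. Inequality (1) makes the dimensional loss quadratic in $t$. Every remaining dependence on $K$ enters through its one-dimensional marginals.

### 4.2. Relaxation Using Total Variation Distance

For small shifts, $L_{\rm lin}$ depends to leading order only on $\Sigma$. This yields the following bounds, which hold for shifts of all sizes.

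**Theorem 4.2.** *(a) Every log-concave $\mu$ satisfies $TV(z)\le\sqrt d\,\|z\|_\mu$. The constant is optimal for every $d$.*

*(b) For every convex body $K$, the measure $\mu=\mathcal U(K)$ satisfies*
$$TV(z)\le\frac{d}{2\sqrt{d+2}}\,\|z\|_\mu .$$
*The constant is optimal for every odd $d$, as the simplex shows.*

The corresponding constant for the cube is $\sqrt{d/12}$. The loss observed for the cube is therefore the largest possible for a convex support, up to a factor $\sqrt3$.

**Theorem 4.3.** *Every log-concave $\mu$ satisfies*
$$TV_{\rm lin}(z)\le TV(z)\le\sqrt{12d+1}\;TV_{\rm lin}(z),$$
*and the order $\sqrt d$ is optimal. Moreover, for every $k>0$,*
$$1-TV_{\rm lin}(z)\ge e^{-k}\quad\Longrightarrow\quad 1-TV\Big(\sqrt{\tfrac{k}{k+d}}\;z\Big)\ge\tfrac14e^{-3k}.$$

Thus restricting the base classifier to any family containing the halfspaces reduces the total variation radius by a factor of at most $\sqrt{12d+1}$. The second statement covers large shifts, where both distances are close to one.

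### 4.3. Verifying Robust Certification

**Theorem 4.4.** *Let $\mu$ be log-concave and $p(x)=p>1/2$. Then $p(x+z)>1/2$ whenever*
$$\|z\|_\mu<\frac{\log(2p)}{\sqrt{d+1}}.$$
*For every $d$ and $p$, no radius larger than $\log(2p)/\sqrt d$ is valid for all log-concave measures, even among those with bounded support.*

Let $\sigma^2$ be the least eigenvalue of $\Sigma$. An $l_q$ perturbation of size $\epsilon$ has Euclidean length at most $\delta=\max\{\epsilon,\epsilon d^{1/2-1/q}\}$, which is the Wasserstein radius of Kou et al. (2022). The prediction is certified when the objective in Table 1 is positive. Given $p$ and $\sigma$, the test takes constant time.

*Table 1. Certification objectives for an $l_q$ adversary.*

| Smoothing measure | Certification objective |
|---|---|
| $\mathcal U(K)$, any convex body $K$ | $2p-1-\dfrac{d\,\delta}{\sigma\sqrt{d+2}}$ |
| Any log-concave measure | $\log(2p)-\dfrac{\sqrt{d+1}\,\delta}{\sigma}$ |

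### 4.4. Perturbations in a Subspace

Write $K|E$ for the orthogonal projection of $K$ onto a subspace $E$. For a unit vector $z$, the slope of $s\mapsto TV(sz)$ at zero is $\mathrm{Vol}_{d-1}(K|z^\perp)/\mathrm{Vol}(K)$. Theorem 4.2(b) is thus a bound on all hyperplane projections. Applying Theorem 4.1 at large shifts extends it to every codimension.

**Theorem 4.5.** *There is a universal constant $C$ such that, if $\mathcal U(K)$ has identity covariance, then for every subspace $F$ of dimension $1\le k<d$,*
$$\mathrm{Vol}_{d-k}(K|F^\perp)\le\big(C\sqrt{d/k}\big)^k\,\mathrm{Vol}(K).$$
*For all $d$ and $k$, the cube attains this bound up to the value of $C$.*

### 4.5. Relationship with Previous Work

Kou et al. (2022) obtain certificates for uniform noise on the $l_2$ and $l_\infty$ balls. For general $l_p$ balls they estimate the total variation radius from below, which does not yield a certificate. Table 1 covers every convex support and every truncation of a log-concave measure to a convex body.

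Our bounds are optimal over the whole class, but they can be pessimistic for a particular measure. For the Gaussian and the Euclidean ball, the known exact formulas are better by a factor of order $\sqrt d$.

## 5. Extremal Examples

We report no experiments. The computations below prove the optimality claims of Section 4. Write $\mathbf 1=(1,\dots,1)$.

### 5.1. Exponential Measure

Let $X$ have independent standard exponential coordinates, so that $\Sigma=I$. For $s\ge0$,
$$L_{\rm all}(s\mathbf 1)=e^{-ds/2},\qquad TV(s\mathbf 1)=1-e^{-ds},\qquad L_{\rm lin}(s\mathbf 1)=\inf_{|\theta|<1}\Big(\frac{e^{-\theta s}}{1-\theta^2}\Big)^{d/2}.$$
For $s=2t/(1-t^2)$, the infimum is attained at $\theta=t$. This gives equality in (1) with $z=s\mathbf 1$. Letting $s\to0$ shows that Theorem 4.2(a) is optimal.

Next let $h(y)=+1$ exactly when $\min_iy_i\ge-(\log p)/d$. Then $p(-s\mathbf 1)=pe^{-ds}$, which equals $1/2$ at distance $\log(2p)/\sqrt d$. Truncations of $\mu$ to large cubes converge in total variation and in covariance. So bounded support cannot improve Theorem 4.2(a) or this radius.

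### 5.2. Simplex

In barycentric coordinates, a small shift $z$ with $\sum_{i=0}^dz_i=0$ has
$$TV(z)=1-\Big(1-\tfrac12\sum_i|z_i|\Big)^d,\qquad\|z\|_\mu^2=(d+1)(d+2)\sum_iz_i^2.$$
For odd $d$, take half of the $z_i$ equal to $s$ and half equal to $-s$. Then $TV(z)/\|z\|_\mu\to d/(2\sqrt{d+2})$ as $s\to0$.

### 5.3. Cube

For $K=[-\sqrt3,\sqrt3]^d$ we have $\Sigma=I$, and the slope of $TV$ along the unit diagonal is $\sqrt{d/12}$. Theorem 4.2(a), applied to one-dimensional marginals, gives $TV_{\rm lin}(z)\le\|z\|_\mu$. Hence the factor $\sqrt d$ in Theorem 4.3 is necessary. It is realized by the indicator of $K$, which is a thresholded ReLU network with $2d$ hidden units.

Finally, let $F$ be spanned by the indicator vectors of $k$ disjoint blocks of $m=\lfloor d/k\rfloor$ coordinates. The product structure gives $\mathrm{Vol}_{d-k}(K|F^\perp)=(m/12)^{k/2}\,\mathrm{Vol}(K)$.

## 6. Conclusion

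For log-concave smoothing noise, linear classifiers control all classifiers through a sharp inequality. This determines the worst-case cost of a convex support and gives a certificate that needs only the covariance. One natural question remains open. Among centrally symmetric bodies, the best constant in Theorem 4.2(b) lies between $\sqrt{d/12}$ and $\sqrt d/2$, and we do not know whether the cube is exactly extremal.

## A. Notation

We write $\mathrm{Ent}$ for differential entropy and $|\cdot|$ for the Euclidean norm. Let $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,X\rangle}$, with Legendre transform $\Lambda^*$.

An integrable log-concave density decays exponentially. Hence $V(x)\ge a\|x\|_\infty-b$ for some $a>0$, and the domain of $\Lambda$ is open. We use the following standard facts on exponential families (Barndorff-Nielsen, 1978). The function $\Lambda^*$ is smooth on the interior of the support of $\mu$ and infinite elsewhere. Each interior point $x$ is the mean of a unique tilt $\mu_x\propto e^{\langle\theta,\cdot\rangle}\mu$, and
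$$\mathrm{KL}(\mu_x\|\mu)=\Lambda^*(x),\qquad\nabla^2\Lambda^*(x)=\mathrm{Cov}(\mu_x)^{-1}.$$

The function $-2\log L_{\rm lin}$ is the Legendre transform of $\Lambda(\theta)+\Lambda(-\theta)$. By Rockafellar (1970, Theorem 16.4) and Taylor expansion, respectively,
$$-2\log L_{\rm lin}(z)=\min_{x_1-x_0=z}\big[\Lambda^*(x_0)+\Lambda^*(x_1)\big],\tag{3}$$
$$-2\log L_{\rm lin}(z)=\tfrac14\|z\|_\mu^2+o(|z|^2)\quad\text{as }z\to0.\tag{4}$$

## B. Entropy and Intersections of Translates

Call a random vector *regular* if it has a density, finite entropy and finite second moments.

**Lemma B.1** (centered logarithmic Brunn–Minkowski inequality, entropy form). *Let $Y_0,Y_1$ be regular vectors in $\mathbb R^n$ with mean zero. Suppose that $\langle a_i,Y_j\rangle\le b_{ij}$ almost surely, where $b_{ij}>0$, for $1\le i\le m$ and $j=0,1$. Let*
$$Q=\{y:\langle a_i,y\rangle\le\sqrt{b_{i0}b_{i1}}\ \text{ for all }i\}.$$
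*Then, for every $\xi\in\mathbb R^n$,*
$$\log\int_Qe^{-\langle\xi,y\rangle}dy\ge\tfrac12\big(\mathrm{Ent}(Y_0)+\mathrm{Ent}(Y_1)\big).$$

We prove this in Appendix C. The key step is to apply it to one convex set seen from two different centers. The geometric mean of the two views, slightly shrunk, fits inside the set at two distinct positions.

**Lemma B.2.** *Let $P\subset\mathbb R^n$ be closed, convex, and contained in a polyhedron on which $e^{-\langle\xi,\cdot\rangle}$ is integrable. Let $Z_0,Z_1$ be regular vectors in $P$ with means $m_0,m_1$. For $t\in[0,1)$, put $\bar m=(m_0+m_1)/2$ and $w=t(m_1-m_0)/2$. Then*
$$\log\int_{(P+w)\cap(P-w)}e^{-\langle\xi,x\rangle}dx\ge\frac{\mathrm{Ent}(Z_0)+\mathrm{Ent}(Z_1)}2-\langle\xi,\bar m\rangle+\frac n2\log(1-t^2).$$

*Proof.* First let $P=\{x:\langle a_i,x\rangle\le c_i\text{ for all }i\}$ be a polyhedron, with all $a_i\ne0$. Since $Z_j$ has a density, $b_{ij}=c_i-\langle a_i,m_j\rangle$ is positive. Lemma B.1 applies to $Y_j=Z_j-m_j$. With $\gamma=\sqrt{1-t^2}$, the arithmetic–geometric mean inequality gives
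$$c_i-\langle a_i,\bar m\pm w\rangle=\frac{1\mp t}2\,b_{i0}+\frac{1\pm t}2\,b_{i1}\ge\gamma\sqrt{b_{i0}b_{i1}}.$$
Hence $\bar m+\gamma Q\subset(P+w)\cap(P-w)$, and the integral is at least
$$\gamma^ne^{-\langle\xi,\bar m\rangle}\int_Qe^{-\langle\gamma\xi,y\rangle}dy.$$
Lemma B.1 now gives the claim. A general $P$ is a decreasing intersection of polyhedra on which the weight is integrable, and dominated convergence completes the proof. □

## C. Proof of Lemma B.1

The reduction in Step 1 follows Liu et al. (2026). Steps 2–5 adapt the argument of OpenAI (2026) to measures that need not be even.

**Step 1: reduction to a variance bound.** Fix a smooth convex $\rho\ge0$ whose zero set is $(-\infty,1]$ and whose second derivative has compact support. For $\kappa,N>0$, set
$$\psi_0(x)=\tfrac\kappa2|x|^2,\quad c_0=0,\qquad\psi_i(x)=N\rho\big(\langle a_i,x\rangle/b_{i0}\big),\quad c_i=\log(b_{i0}/b_{i1}).$$
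Define
$$U_s(x)=\sum_{i=0}^m\psi_i(e^{sc_i}x),\qquad\Phi(s)=\min_\theta\log\int e^{-U_s(x)+\langle\theta,x\rangle}dx.$$
The Gibbs variational inequality gives $\Phi(j)\ge\mathrm{Ent}(Y_j)-\frac\kappa2\mathbb E|Y_j|^2$ for $j=0,1$. By dominated convergence,
$$\limsup_{N\to\infty}\Phi(1/2)\le\log\int_Qe^{-\langle\xi,y\rangle}dy.$$
If $\Phi$ is concave, letting $N\to\infty$ and then $\kappa\to0$ proves the lemma.

The function minimized over $\theta$ is smooth and coercive, with positive definite Hessian. Its minimizer is therefore smooth in $s$, and the corresponding probability measure $\nu=e^{-U}dx$ has mean zero. Fix $s$, rename $\psi_i(e^{sc_i}\cdot)$ as $\psi_i$, and take all expectations and norms in $L^2(\nu)$. Then $\nabla^2U=\sum_i\nabla^2\psi_i\succeq\kappa I$.

Let $\Pi$ be the projection onto the orthogonal complement of the affine functions. Differentiating twice gives $\Phi''(s)=\|\Pi\dot U\|^2-\mathbb E\ddot U$, where
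$$\dot U=\sum_ic_i\langle x,\nabla\psi_i\rangle,\qquad\ddot U=\sum_ic_i^2\big(\langle x,\nabla\psi_i\rangle+x^\top\nabla^2\psi_i\,x\big).$$
It remains to prove
$$\|\Pi\dot U\|^2\le\mathbb E\ddot U.\tag{5}$$

**Step 2: moment coordinates.** We construct a smooth convex $\varphi$ with $0\prec\nabla^2\varphi\preceq(4/\kappa)I$ such that $\nabla\varphi$ is a diffeomorphism of $\mathbb R^n$ carrying $e^{-\varphi}dy$ to $\nu$.

Condition $\nu$ on the ball of radius $r$ and translate it to have mean zero, obtaining $\nu_r$. By Berman and Berndtsson (2013, Theorem 1.1), there is a smooth convex $\varphi_r$ whose gradient carries $e^{-\varphi_r}dy$ to $\nu_r$. Since the potential of $\nu_r$ has Hessian at least $\kappa I$, we have $\nabla^2\varphi_r\preceq(4/\kappa)I$ (Klartag, 2014, Proposition 3.1 and Remark 3.5 of the arXiv version). Translate $\varphi_r$ so that its minimum is at $0$.

The Legendre transform of $\varphi_r-\varphi_r(0)$ is nonnegative. Its integral against $\nu_r$ is at most $\int\langle y,\nabla\varphi_r\rangle e^{-\varphi_r}dy=n$. For large $r$, the densities of $\nu_r$ are uniformly bounded below on the ball of radius $2$. Jensen's inequality on unit balls therefore bounds this transform on $\{|x|\le1\}$ by a constant $M$ independent of $r$. Consequently,
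$$|y|-M\le\varphi_r(y)-\varphi_r(0)\le2|y|^2/\kappa.$$
These bounds also control $\varphi_r(0)$. A subsequence converges in $C^1_{\rm loc}$ to a convex $\varphi$, and dominated convergence gives the transport property.

The limit solves $\det\nabla^2\varphi=e^{U(\nabla\varphi)-\varphi}$ in the Alexandrov sense. The right side is positive and locally Lipschitz, so the upper Hessian bound implies a local lower bound. Interior regularity (Caffarelli, 1990) and Schauder estimates make $\varphi$ smooth. The image of $\nabla\varphi$ has full $\nu$-measure and is thus dense. Hence $\varphi^*$ is finite everywhere and $\nabla\varphi$ is onto.

**Step 3: the tensor estimate.** Write $x=\nabla\varphi(y)$ and $\tau(x)=\nabla^2\varphi(y)$, and sum over repeated indices. Put $\partial_k=\partial/\partial x_k$ and $D_k=\partial/\partial y_k=\tau_{kl}\partial_l$. Their adjoints are
$$\partial_k^*=\partial_kU-\partial_k,\qquad D_k^*=x_k-D_k=\partial_l^*(\tau_{kl}\,\cdot).$$
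For smooth compactly supported vector fields $\alpha,\beta$, commuting a derivative past an adjoint gives
$$\mathbb E[\partial_k^*\alpha_k\,\partial_l^*\beta_l]=\mathbb E[\partial_l\alpha_k\,\partial_k\beta_l+\alpha^\top\nabla^2U\beta],\tag{6}$$
$$\mathbb E[D_k^*\alpha_k\,D_l^*\beta_l]=\mathbb E[D_l\alpha_k\,D_k\beta_l+\alpha^\top\tau\beta].\tag{7}$$
Let $Au=D_k^*\partial_ku=\langle x,\nabla u\rangle-\mathrm{tr}(\tau\nabla^2u)$, so that $\mathbb E[vAu]=\mathbb E[\nabla v^\top\tau\nabla u]$ when one function has compact support. For $u\in C_c^\infty$, define
$$H=\nabla^2u,\qquad B=\tau H\tau,\qquad W_i=\partial_k^*B_{ik}=D_k^*(\tau H)_{ik},\qquad g=\partial_i^*W_i.$$
The tensor $C_{ikl}=D_l\tau_{ik}$ is fully symmetric. Expanding gives
$$W_i=x_k\tau_{il}u_{lk}-C_{ikl}u_{kl}-\tau_{ij}\tau_{kl}u_{jkl}=D_i(A-1)u.$$
Thus $g=A(A-1)u$, and the matrix $J_{il}=D_lW_i$ is symmetric. For every smooth $v$,
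$$\mathbb E[gv]=\mathbb E\langle W,\nabla v\rangle=\mathbb E\,\mathrm{tr}(B\nabla^2v).\tag{8}$$

Put $\widetilde W_i=D_l^*H_{il}=\partial_l^*(H\tau)_{il}$. Then $\mathbb E[W_i\widetilde W_i]=\mathbb E\,\mathrm{tr}(JH)$. Evaluate the same expectation once by (7) and once by (6), and add the results:
$$2\,\mathbb E\,\mathrm{tr}(JH)=\mathbb E\big[\mathrm{tr}(\tau H\tau H)+\mathrm{tr}(\nabla^2U\,B\tau^{-1}B)+\Theta\big],$$
$$\Theta=D_l(\tau H)_{ik}\,D_kH_{il}+\partial_lB_{ik}\,\partial_k(H\tau)_{il}.$$
The scalar $\Theta$ is invariant under linear changes $x\mapsto Sx$, which send $\tau$ to $S\tau S^\top$ and $H$ to $S^{-\top}HS^{-1}$. At a given point we may therefore assume $\tau=I$ and $H=\mathrm{diag}(\lambda_i)$. Then
$$\begin{aligned}\Theta&=\sum_{i,k,l}\Big[(u_{ikl}+\lambda_kC_{ikl})u_{ikl}+\big(u_{ikl}+(\lambda_i+\lambda_k)C_{ikl}\big)(u_{ikl}+\lambda_iC_{ikl})\Big]\\&=2\sum_{i,k,l}\Big(u_{ikl}+\frac{\lambda_i+\lambda_k}2C_{ikl}\Big)^2\ge0,\end{aligned}$$
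where the second equality symmetrizes in $i$ and $k$. Also,
$$2\,\mathrm{tr}(JH)\le\mathrm{tr}(\tau H\tau H)+\mathrm{tr}(J\tau^{-1}J\tau^{-1}),$$
and the last trace equals $\partial_lW_k\,\partial_kW_l$. Hence $\mathbb E\,\mathrm{tr}(\nabla^2U\,B\tau^{-1}B)\le\mathbb E[\partial_lW_k\,\partial_kW_l]$. Applying (6) with $\alpha=\beta=W$ yields
$$\mathbb E\big[\mathrm{tr}(\nabla^2U\,B\tau^{-1}B)+W^\top\nabla^2U\,W\big]\le\|g\|^2.\tag{9}$$

**Step 4: density.** By (8), every $g$ is orthogonal to the affine functions. We show that these $g$ are dense in the range of $\Pi$.

Suppose that $\|v\|=1$ and $v$ is orthogonal to every $g$. Elliptic regularity makes $v$ smooth, and $G=(A-1)v$ satisfies $AG=0$. Measure gradient lengths using $\tau$. Since $\tau$ is bounded, there are smooth compactly supported cutoffs $0\le\chi\le1$, equal to one on balls exhausting $\mathbb R^n$, with gradient length at most $\eta\to0$. Put $a=\|\chi^2G\|$ and $b=\|\chi\nabla v\|$.

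- Testing $AG=0$ against $\chi^6G$ gives $\|\chi^3\nabla G\|\le6\eta a$.
- Testing $Av=v+G$ against $\chi^2v$ gives $b^2\le1+a+2\eta b$.
- Testing $Av=v+G$ against $\chi^4G$, and subtracting $AG=0$ tested against $\chi^4v$, gives $a^2\le a+4\eta ab+24\eta^2a$.

Thus $a$ and $b$ stay bounded as $\eta\to0$, and the first estimate shows that $G$ is constant. The function $v_0=v+G\in L^2(\nu)$ then satisfies $Av_0=v_0$.

The operator $-A$ is the weighted Laplacian of the complete metric $\tau^{-1}$, so it is essentially self-adjoint on $C_c^\infty$ (Grigor'yan, 2009, Chapter 11). Choose $u_k\in C_c^\infty$ with $u_k\to v_0$ and $Au_k\to v_0$ in $L^2(\nu)$. By (8),
$$\mathbb E\,\mathrm{tr}\big((\tau\nabla^2u_k)^2\big)=\mathbb E[Au_k\,(A-1)u_k]\to0.$$
Hence $\nabla^2v_0=0$, and $v$ is affine. This proves density.

**Step 5: conclusion.** By (8),
$$\mathbb E[g\dot U]=\sum_ic_i\,\mathbb E\big[\mathrm{tr}(B\nabla^2\psi_i)+W^\top\nabla^2\psi_i\,x\big].$$
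Each $\nabla^2\psi_i$ is positive semidefinite, and they sum to $\nabla^2U$. Cauchy–Schwarz and (9) give
$$\big(\mathbb E[g\dot U]\big)^2\le\|g\|^2\sum_ic_i^2\,\mathbb E\big[\mathrm{tr}(\tau\nabla^2\psi_i)+x^\top\nabla^2\psi_i\,x\big].$$
Testing against the cutoffs shows that $\mathbb EA\psi_i=0$, that is, $\mathbb E\,\mathrm{tr}(\tau\nabla^2\psi_i)=\mathbb E\langle x,\nabla\psi_i\rangle$. The sum on the right therefore equals $\mathbb E\ddot U$. Step 4 now gives (5). □

## D. Proof of Theorem 4.1

We may assume $L_{\rm lin}(z)>0$. By (3), there are exponential tilts $X_0,X_1$ of $\mu$ with $\mathbb EX_1-\mathbb EX_0=z$ whose relative entropies $R_j=\mathbb EV(X_j)-\mathrm{Ent}(X_j)$ satisfy
$$R:=R_0+R_1=-2\log L_{\rm lin}(z).$$
Put $\Delta=\mathbb EV(X_1)-\mathbb EV(X_0)$.

Let $P=\{(x,u):u\ge V(x)\}\subset\mathbb R^{d+1}$, with weight $e^{-u}$. The bound $V\ge a\|x\|_\infty-b$ supplies the polyhedron required in Lemma B.2. For $\alpha_0,\alpha_1>0$ and an independent standard exponential variable $\mathcal E$, set
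$$Z_j=(X_j,\ V(X_j)+\alpha_j\mathcal E).$$
These vectors are regular, because all positive powers of a log-concave density are integrable. We have $\mathrm{Ent}(Z_j)=\mathrm{Ent}(X_j)+1+\log\alpha_j$. Their means differ by $(z,\beta)$, where $\beta=\Delta+\alpha_1-\alpha_0$.

After integrating out $u$, the integral in Lemma B.2 becomes
$$I=\int\min\big\{e^{-t\beta/2}f(x-tz/2),\ e^{t\beta/2}f(x+tz/2)\big\}\,dx,$$
and the lemma states that
$$\log I\ge-\frac R2-\frac12\sum_{j=0}^1(\alpha_j-1-\log\alpha_j)+\frac{d+1}2\log(1-t^2).\tag{10}$$

**Proof of (1).** Take $\alpha_0=\alpha_1=1$. A minimum is at most the geometric mean, so $I\le L_{\rm all}(tz)$. Hence
$$L_{\rm all}(tz)\ge(1-t^2)^{(d+1)/2}L_{\rm lin}(z).$$
Apply this to $\mu^{\otimes N}$ and the shift $(z,\dots,z)$. Both losses are raised to the power $N$, while the exponent becomes $(Nd+1)/2$. Taking $N$-th roots and letting $N\to\infty$ proves (1).

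**Proof of (2).** We use an argument of Fradelizi et al. (2016) to bound $\Delta$. The function $(a,y)\mapsto aV(y/a)$ is jointly convex for $a>0$. By Prékopa's theorem, $a\mapsto a^d\int f^a$ is log-concave. Therefore
$$\int f^{1-s}\int f^{1+s}\le(1-s^2)^{-d}\qquad(|s|<1).$$
The Gibbs inequality gives $s\,\mathbb EV(X_1)\le R_1+\log\int f^{1-s}$ and $-s\,\mathbb EV(X_0)\le R_0+\log\int f^{1+s}$. Adding them,
$$s\Delta\le R-d\log(1-s^2).\tag{11}$$

Take $\alpha_0=1/(1-s)$ and $\alpha_1=1/(1+s)$, so that $\beta=\Delta-2s/(1-s^2)$. If $|\Delta|\le2t/(1-t^2)$, choose $s\in[-t,t]$ with $\beta=0$. Otherwise choose $s=t\,\mathrm{sign}(\Delta)$. In both cases $t|\beta|=s\beta$. By (11),
$$\sum_j(\alpha_j-1-\log\alpha_j)+t|\beta|=\log(1-s^2)+s\Delta\le R-(d-1)\log(1-t^2).$$
Since $I\le e^{t|\beta|/2}(1-TV(tz))$, inequality (10) gives
$$\log(1-TV(tz))\ge-R+d\log(1-t^2),$$
which is (2). Equality in (1) was verified in Section 5.1. □

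## E. Proof of Theorem 4.2

For $z\neq0$, apply Theorem 4.1 to the vector $2\sqrt d\,tz/\|z\|_\mu$, and let $t\to0$. Put $s=2\sqrt d\,t^2/\|z\|_\mu$. By (4), as $s\downarrow0$,
$$1-L_{\rm all}(sz)\le\tfrac12\sqrt d\,\|z\|_\mu\,s+o(s),\qquad TV(sz)\le\sqrt d\,\|z\|_\mu\,s+o(s).\tag{12}$$
The triangle inequality gives $TV(z)\le N\,TV(z/N)$. Letting $N\to\infty$ proves (a).

For (b), translate $K$ so that $\mathbb EX=0$. Let $\ell(y)$ be the length of the chord of $K$ parallel to $z$ over $y\in K|z^\perp$. Then
$$TV(sz)=\frac1{\mathrm{Vol}(K)}\int_{K|z^\perp}\min\{\ell(y),s|z|\}\,dy.$$
As $s\downarrow0$, the ratio $TV(sz)/s$ therefore increases to $S=|z|\,\mathrm{Vol}_{d-1}(K|z^\perp)/\mathrm{Vol}(K)$. In particular $TV(z)\le S$.

We pass to the cone over $K$, as in Klartag (2018). Let $T\sim\mathrm{Gamma}(d+1)$ be independent of $X$, and let $\tilde\mu$ be the law of $(TX,T)$. Its density is proportional to $e^{-u}$ on $\{(x,u):u>0,\ x\in uK\}$, so it is log-concave. Its covariance is block diagonal, with first block $(d+1)(d+2)\Sigma$. Moreover,
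$$1-L^{\tilde\mu}_{\rm all}\big((sz,0)\big)=\mathbb E\,TV(sz/T).$$
Divide by $s$ and use monotone convergence, with $\mathbb E[1/T]=1/d$. Inequality (12) in dimension $d+1$ gives
$$\frac Sd\le\frac{\sqrt{d+1}}2\cdot\frac{\|z\|_\mu}{\sqrt{(d+1)(d+2)}}.$$
This proves (b). Optimality was shown in Sections 5.1 and 5.2. □

## F. Proof of Theorem 4.3

Let $r=\|z\|_\mu>0$. The variable $Y=\langle\Sigma^{-1}z,X\rangle/r$ has variance one, and the shift $z$ increases it by $r$. Following Bobkov and Chistyakov (2015), add to $Y$ an independent uniform variable on $[0,r]$. The sum has variance $1+r^2/12$ and density at most $TV_{\rm lin}(z)/r$. A density bounded by $M$ has variance at least $1/(12M^2)$, so
$$TV_{\rm lin}(z)\ge\frac r{\sqrt{12+r^2}}.$$
Combining this with $TV(z)\le\min\{1,\sqrt d\,r\}$ proves the first statement, since the ratio of the two bounds is largest at $r=1/\sqrt d$. Optimality was shown in Section 5.3.

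The exponential loss dominates the classification error, so $L_{\rm lin}(z)\ge\frac12(1-TV_{\rm lin}(z))$. For $t^2=k/(k+d)$ we have $(1-t^2)^d\ge e^{-k}$. The second statement now follows from (2). □

## G. Proof of Theorem 4.4

Let $\tilde\mu$ have density $\tilde f(y,u)=e^{-u}\mathbf 1_P(y,u)$, where $P$ is the epigraph of $V$. It is log-concave with marginal $\mu$. By the Schur complement formula, there is $\beta\in\mathbb R$ such that $w=(z,\beta)$ satisfies $\|w\|_{\tilde\mu}=\|z\|_\mu$.

Put $\tilde f_s=e^{-u}\mathbf 1_{P+sw}=e^{-s\beta}\tilde f(\cdot-sw)$. Since $\min\{\tilde f,\tilde f_s\}=(\tilde f\tilde f_s)^{1/2}$, inequality (12) in dimension $d+1$ gives
$$\int|\tilde f_s-\tilde f|=1+e^{-s\beta}-2e^{-s\beta/2}L^{\tilde\mu}_{\rm all}(sw)\le\sqrt{d+1}\,\|z\|_\mu\,s+o(s).$$
At any input $x'$,
$$e^{-s\beta}\big(p(x'+sz)-p(x')\big)=\int\big(\mathbf 1_{\{h(x'+y)=+1\}}-p(x')\big)(\tilde f_s-\tilde f)\,dy\,du.$$
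When $p(x')\ge1/2$, the first factor in the integrand has absolute value at most $p(x')$.

The function $s\mapsto p(x+sz)$ is Lipschitz by Theorem 4.2. As long as it is at least $1/2$, its logarithm therefore has derivative at least $-\sqrt{d+1}\,\|z\|_\mu$ almost everywhere. It cannot reach $1/2$ on $[0,1]$ if $\sqrt{d+1}\,\|z\|_\mu<\log(2p)$. The upper bound on the radius was shown in Section 5.1. □

## H. Proof of Theorem 4.5

We use three published results, with universal constants $C_0,c_0>0$.

- **Slicing** (Klartag and Lehec, 2025). A log-concave probability density on $\mathbb R^k$ with identity covariance is at most $C_0^k$.
- **Reverse Santaló** (Bourgain and Milman, 1987). A convex body $\Omega\subset\mathbb R^k$ with $0$ in its interior satisfies $\mathrm{Vol}(\Omega)\mathrm{Vol}(\Omega^\circ)\ge(c_0/k)^k$.
- **Berwald's inequality** (Berwald, 1947). If $\phi\ge0$ is concave on a convex body in $\mathbb R^m$, then $\big(\binom{m+j}{j}\,\mathrm{avg}(\phi^j)\big)^{1/j}$ is nonincreasing in $j\geq1$.

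Center $K$. Let $\Psi=\Lambda^*|_F$ and $\Omega=\{x\in F:\Psi(x)\le k\}$. This is a compact convex neighborhood of $0$ in $F$, contained in the interior of $K$. We first bound its volume by the logarithmic Laplace method of Klartag and Milman (2012).

Fix $x\in\Omega$, and let $\lambda_1,\dots,\lambda_k$ be the $k$ smallest eigenvalues of $\mathrm{Cov}(\mu_x)$. Project $\mu_x$ and $\mu$ onto the span of corresponding eigenvectors. The projected measures have relative entropy at most $k$, and the second has density at most $C_0^k$. The first therefore has entropy at least $-k-k\log C_0$. Since Gaussians maximize entropy at given covariance,
$$\lambda_1\cdots\lambda_k\ge C_1^{-k},\qquad C_1=2\pi e^3C_0^2.$$
The matrix $\nabla^2\Psi(x)$ is the compression of $\mathrm{Cov}(\mu_x)^{-1}$ to $F$. Eigenvalue interlacing gives $\det\nabla^2\Psi\le C_1^k$ on $\Omega$.

If $\theta$ is interior to $k\Omega^\circ$, then $\Psi-\langle\theta,\cdot\rangle$ vanishes at $0$ and is positive on $\partial\Omega$. It has an interior minimum, so $\theta\in\nabla\Psi(\Omega)$. Hence $k^k\mathrm{Vol}_k(\Omega^\circ)\le C_1^k\mathrm{Vol}_k(\Omega)$. The reverse Santaló inequality now gives
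$$\mathrm{Vol}_k(\Omega)\ge(c_0/C_1)^{k/2}.$$

For $z\in\Omega$, taking $x_0=0$ and $x_1=z$ in (3) gives $L_{\rm lin}(z)\ge e^{-k/2}$. With $t^2=k/(k+d)$, inequality (1) shows that $L_{\rm all}\ge e^{-k}$ on $t\Omega$. Thus, for a universal $c>0$,
$$\int_FL_{\rm all}(z)\,dz\ge e^{-k}t^k\,\mathrm{Vol}_k(\Omega)\ge\big(c\sqrt{k/d}\big)^k.\tag{13}$$

Finally, let $v(y)=\mathrm{Vol}_k(K\cap(y+F))$ for $y\in K|F^\perp$. Fubini's theorem gives $\int v=\mathrm{Vol}(K)$ and $\int_FL_{\rm all}=\int v^2/\mathrm{Vol}(K)$. By Brunn–Minkowski, $v^{1/k}$ is concave. Berwald's inequality with exponents $k$ and $2k$ gives
$$\frac{\mathrm{avg}(v^2)}{(\mathrm{avg}\,v)^2}\le\frac{\binom dk^2}{\binom{d+k}{2k}}\le\binom{2k}k\le4^k.$$
Hence $\int_FL_{\rm all}\le4^k\,\mathrm{Vol}(K)/\mathrm{Vol}_{d-k}(K|F^\perp)$. Together with (13), this proves the bound. Optimality was shown in Section 5.3. □
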